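# Sparse-Input Networks with One Hidden Layer Miss the Minimax Rate in High-dimensional Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng and Simon (2017) proposed fitting a neural network with a sparse group lasso penalty on its input weights, and bounded its excess loss for a fixed architecture. We ask what rate the method can reach when its width and penalties are chosen freely. We consider global minimizers of the penalized squared error over tanh networks with one hidden layer. The noise is Gaussian, there are $p=n^{\kappa+o(1)}$ uniform features with $\kappa\ge2$, and the regression function is $\beta$-Hölder in a fixed number $s$ of them. Error is the larger of the in-sample and out-of-sample mean squared errors.

The minimax rate is $n^{-2\beta/(2\beta+s)}$. We show that, up to a factor $n^{o(1)}$, no tuning has worst-case error below $n^{-2\beta/(2\beta+s+3)}$. If the lasso has a fixed positive share of the penalty, the bound becomes $n^{-2\beta/(2\beta+2s+3)}$. With constrained output weights and free intercepts, these two exponents are attained for $\beta\le(s+3)/2$ and $\beta\le(s+2)/2$, respectively. The lower bounds hold for the out-of-sample error alone if the penalty exceeds the noise level, or in the worst case over covariate distributions.

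## 1 Introduction

Suppose a response depends smoothly on $s$ unknown features out of $p$, and we have $n\ll p$ observations. In principle the irrelevant features cost very little. For $\beta$-Hölder functions the minimax squared error is of order $n^{-2\beta/(2\beta+s)}+s\log(p/s)/n$ (Yang and Tokdar, 2015), and the second term is negligible when $p$ is polynomial in $n$.

Sparse-input neural networks (SPINN) were introduced by Feng and Simon (2017) for problems of this kind. Their oracle inequality compares the fit with the best network of the same size, and it is of order $\log p/n$ up to factors of $\log n$. To estimate a general smooth function, however, the network has to grow. Their bound increases quickly with the number of hidden nodes, and they name the reduction of this dependence as a goal for future research. One might hope that a sharper analysis would then give the minimax rate.

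We show that it cannot for tanh networks with one hidden layer, when the noise is Gaussian and $p=n^{\kappa+o(1)}$ with $\kappa\ge2$. For uniform features and the larger of the in-sample and out-of-sample errors, the method behaves at best as if there were $s+3$ relevant features. With a fixed positive weight on the lasso, it behaves at best as if there were $2s+3$. Both statements cover all global minimizers, widths and penalty levels at once, so they apply to cross-validation and to oracle tuning. When intercepts are unrestricted, we prove matching upper bounds for $\beta\le(s+3)/2$ and $\beta\le(s+2)/2$, respectively.

The reason is that one penalty has two tasks. It must keep the network from fitting noise through the irrelevant features, and it also sets the price of curvature in the relevant ones. The first task forces a penalty that is too large for the second. The lasso makes matters worse, because noise can be fitted with one node whereas a rough function needs many.

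Section 2 defines the estimators, and Section 3 reviews related work. Section 4 states the results, and Section 5 discusses their limits. The proofs are in the Appendix.

## 2 Sparse-input neural networks

Let $\psi=\tanh$. A network with $m$ hidden nodes and parameters $\eta=(W,b,a,b_0)$ is
$$f_\eta(x)=b_0+\sum_{k=1}^m a_k\,\psi(w_k^\top x+b_k),$$
where $w_k^\top$ is the $k$th row of $W\in\mathbb R^{m\times p}$. For $\alpha\in[0,1]$, the sparse group lasso penalty is
$$\Omega_\alpha(W)=\sum_{j=1}^p\big\{(1-\alpha)\|W_{\cdot j}\|_1+\alpha\|W_{\cdot j}\|_2\big\}.$$
Thus $\Omega_0$ is the lasso, $\Omega_1$ is the group lasso, and $\Omega_1\le\Omega_\alpha$. Write
$$\mathcal L(\eta)=\frac1n\sum_{i=1}^n(y_i-f_\eta(x_i))^2+\lambda\,\Omega_\alpha(W).$$
We consider three ways of controlling the upper layer:
$$\min\ \mathcal L(\eta)\quad\text{subject to }\|a\|_2\le K,\tag{1}$$
$$\min\ \mathcal L(\eta)\quad\text{subject to }\|(a,b,b_0)\|_2\le K,\tag{2}$$
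$$\min\ \mathcal L(\eta)+\lambda_0\|a\|_2^2.\tag{3}$$
Feng and Simon fit (3) and analyze (2). Any solution $\hat\eta$ of (3) also solves (1) with $K=\|\hat a\|_2$. Problem (1) has a solution whenever $\lambda>0$, since a node whose intercept diverges tends to a constant that $b_0$ can absorb.

By a *fit* we mean any global minimizer of (1), (2) or (3), for any $m\ge1$, any $K,\lambda,\lambda_0\ge0$ and any $\alpha\in[0,1]$.

## 3 Related Work

Work on sparse-input networks has mostly given upper bounds. Feng and Simon (2017), and Luo and Halabi (2023) for concave penalties, treat a fixed architecture under identifiability conditions. Bach (2017) and Li, Gu and Ding (2020) give bounds for wide $\ell_1$-regularized networks that depend only weakly on $p$. Huang et al. (2026) give upper bounds for norm-constrained deep networks and sparse compositional targets. Nearly minimax rates in high dimensions are known for other methods, including Gaussian process regression (Yang and Tokdar, 2015) and deep ReLU networks with a clipped $\ell_1$ penalty (Fan and Gu, 2024).

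The closest results concern wide ReLU networks. A dimension inflated by three appears in the upper bounds of Bach (2017) for Lipschitz targets. It also appears in the rate $n^{-2\beta/(2\beta+d+3)}$ of Yang and Zhou (2023) in fixed dimension $d$. In fixed dimension this loss came from the analysis, and Yang and Zhou (2024) removed it by localization. Our results show that for sparse-input tanh networks with many irrelevant features, the loss belongs to the estimator. We know of no earlier lower bound of this kind, and of no earlier appearance of the exponent $2s+3$.

The lower bounds of Klusowski and Barron (2017) are minimax bounds over whole balls of $p$-variate networks. They do not separate one estimator from another. Lower bounds for a given penalized estimator under arbitrary tuning are due to Bellec (2018) in convex problems. We borrow his principle that noise forces a minimal penalty, which in turn forces a bias; see also Chatterjee (2014). Our criterion is not convex, so we need a different argument. It shows that, in the relevant range, a network of any width fits noise no more cheaply than a linear function, including the leading constant.

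Several other ideas are borrowed. Penalty levels tied to the number of active features are familiar from the Lasso (Bellec, Lecué and Tsybakov, 2018). Counting sign patterns to limit approximation by ridge functions goes back at least to Maiorov (1999), and the exponent $(s+3)/2$ is known for ReLU variation spaces (Siegel and Xu, 2024). Our upper bound combines a Radon-type representation, as in Ongie et al. (2020), with the stratified sampling of Makovoz (1996).

## 4 Theoretical Guarantees

### 4.1 Problem Setup and Notation

We observe independent pairs with $y_i=f^*(x_i)+\epsilon_i$, where $\epsilon_i\sim N(0,1)$ is independent of $x_i$. Unless stated otherwise, $x_i$ has the uniform distribution $U$ on $[-1,1]^p$.

Fix $s\ge1$ and $\beta>0$. We suppose that $f^*$ is a function $g\in\mathcal H^\beta$ of the first $s$ coordinates. Here $\mathcal H^\beta$ is the unit Hölder ball on $\mathbb R^s$: derivatives up to order $\lceil\beta\rceil-1$ are bounded by one, and those of top order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant one.

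**Condition 1.** As $n\to\infty$, $\log p/\log n\to\kappa$ for some $\kappa\in[2,\infty)$.

Let $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ be the empirical inner product and norm, and let $\mathbb P$ denote expectation over a new covariate. The out-of-sample and in-sample errors are
$$\mathcal E(\eta)=\mathbb P(f_\eta-f^*)^2,\qquad \mathcal E_n(\eta)=\|f_\eta-f^*\|_n^2.$$
So $\mathcal E$ is the excess loss of Feng and Simon plus the approximation error of the architecture. Finally, put $r=\sqrt{\log p/n}$ and
$$\rho_n(\alpha)=n^{-\frac{2\beta}{2\beta+s+3}}\ \vee\ \Big(\frac{(1-\alpha)^2}{n}\Big)^{\frac{2\beta}{2\beta+2s+3}}.$$

### 4.2 Results

Our main result is a lower bound. It holds for every smoothness $\beta>0$.

**Theorem 1.** *Suppose Condition 1 holds. Fix $\varepsilon>0$ and a deterministic sequence $\bar\alpha=\bar\alpha_n\in[0,1]$. There are functions $g=g_n\in\mathcal H^\beta$ for which each of the following holds with probability tending to one.*

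*(a) Simultaneously for all fits with $\alpha\le\bar\alpha$,*
$$\mathcal E(\hat\eta)\vee\mathcal E_n(\hat\eta)\ \ge\ n^{-\varepsilon}\rho_n(\bar\alpha).$$

*(b) Simultaneously for all solutions of (1) or (2) with $\alpha\le\bar\alpha$ and $\lambda\ge C_0Kr$, where $C_0$ is an absolute constant,*
$$\mathcal E(\hat\eta)\ \ge\ n^{-\varepsilon}\rho_n(\bar\alpha).$$

*(c) Given any rule that selects from the data a fit with $\alpha\le\bar\alpha$, the inequality in (b) holds under some sequence of covariate distributions with support $[-1,1]^p$.*

The range of $\lambda$ in (b) contains the values prescribed by Feng and Simon. Part (c) shows that no smaller penalty can improve their guarantee uniformly over the covariate distributions they allow.

The next theorem shows that the exponents are exact over a range of $\beta$.

**Theorem 2.** *Suppose Condition 1 holds. Let either $\beta\le(s+2)/2$ and $\alpha=\alpha_n\in[0,1]$, or $\beta\le(s+3)/2$ and $\alpha=1$. There are $K$ and $m_0$, depending only on $(n,s,\beta,\alpha)$, such that the solutions of (1) with $\lambda=C_0Kr$ satisfy*
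$$\mathcal E(\hat\eta)\vee\mathcal E_n(\hat\eta)=O_p\big(\rho_n(\alpha)\log^4n\big),$$
*uniformly over $g\in\mathcal H^\beta$ and $m\ge m_0$.*

For $\beta\le(s+2)/2$, the best worst-case rates of (1) are therefore as follows, up to $n^{o(1)}$.

| | Rate | Example: $s=6,\ \beta=2$ |
|---|---|---|
| Minimax | $n^{-2\beta/(2\beta+s)}$ | $n^{-2/5}$ |
| Group lasso, $\alpha=1$ | $n^{-2\beta/(2\beta+s+3)}$ | $n^{-4/13}$ |
| Any fixed $\alpha<1$ | $n^{-2\beta/(2\beta+2s+3)}$ | $n^{-4/19}$ |

To recover the group lasso exponent, the lasso share $1-\alpha$ must be at most $n^{-s/(4\beta+2s+6)+o(1)}$.

Theorem 1 also limits how far the dependence on the width can be reduced. The classical squared approximation error with $m$ nodes is $m^{-2\beta/s}$ (Mhaskar, 1996). Suppose that, with suitable tuning, $\mathcal E\vee\mathcal E_n$ were at most $m^{-2\beta/s}+m^{\vartheta}/n$ up to logarithms, for all $m$ and all $g\in\mathcal H^\beta$. Optimizing over $m$ would give the rate $n^{-2\beta/(2\beta+\vartheta s)}$. Hence $\vartheta\ge2+3/s$ for every fixed $\alpha<1$, and $\vartheta\ge1+3/s$ for $\alpha=1$. A count of parameters would suggest $\vartheta=1$.

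The following informal calculation explains the exponents. A typical function of amplitude $\delta=\omega^{-\beta}$ and frequency $\omega$ needs about $\omega^s$ nodes of slope $\omega$, with $\|a\|_2\approx\delta\sqrt\omega$. These nodes have $\Omega_1\approx\omega^{s/2+1}$ and $\Omega_0\approx\omega^{s+1}$. Noise forces $\lambda\gtrsim K/\sqrt n$. Fitting the function gains only $\delta^2$, so it is discarded once $\delta\sqrt n$ falls below
$$Q_\alpha(\omega)=\omega^{(s+3)/2}\big(1+(1-\alpha)\,\omega^{s/2}\big).$$

## 5 Discussion

For a fixed network, irrelevant features enter the bound of Feng and Simon only through $\log p$. We have shown that, with one hidden layer and under Condition 1, the method nevertheless misses the minimax rate over Hölder classes by a power of $n$. In the range of Theorem 2 the group lasso is the best member of the family, and it is still suboptimal.

Several questions remain. For uniform features and $\lambda<C_0Kr$, we have not excluded a fit whose in-sample error is large while its out-of-sample error is small. Our upper bound covers only problem (1), and only the stated range of $\beta$. Finally, the results do not address deeper networks, local minimizers, or procedures that refit after selecting features.

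## A Proofs

The letters $c,C$ denote positive constants that may depend on $s,\beta,\kappa,\varepsilon$. Throughout, $n$ is large, and "w.h.p." means with probability tending to one. Every $o(1)$ is a deterministic sequence that does not depend on the fit.

A *network* means a function $f_\eta$ together with its parameters, and it may have any width. Put
$$V(f)=\sum_k|a_k|\,\|w_k\|_1,\qquad V_R(f)=\sum_k|a_k|\min(1,\|w_k\|_1/R).$$
The Cauchy–Schwarz inequality, applied to each column of $W$, gives $V(f)\le\|a\|_2\,\Omega_1(W)$.

Let $\omega_n(\alpha)=\rho_n(\alpha)^{-1/(2\beta)}$. From the definitions,
$$\sqrt n\le\omega_n(\alpha)^\beta\,Q_\alpha(\omega_n(\alpha))\le2\sqrt n.\tag{4}$$

We use two standard Gaussian facts. By the Sudakov–Fernique inequality, a centered Gaussian process with larger increment variances has a larger expected supremum. By Gaussian concentration, an $L$-Lipschitz function of $\epsilon$ exceeds its mean, or its median, by more than $Lu$ with probability at most $e^{-u^2/2}$.

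### A.1 Proof of Theorem 1

The proof has three steps. Lemmas 1–3 find the price at which networks fit noise. Lemma 4 constructs a function that no cheap network approximates. Lemma 5 shows that every fit with small in-sample error is cheap. Since solutions of (3) solve (1), we treat only (1) and (2).

Fix a small $\tau>0$, and set
$$h=n^\tau,\qquad\omega=\lceil h^3\omega_n(\bar\alpha)\rceil,\qquad M=\omega^s,\qquad\delta=c_0\,\omega^{-\beta},$$
where $c_0\le1$ is chosen in Lemma 4. If $\tau$ is small enough in terms of $s,\beta,\varepsilon$, then
$$h^{12}\le\omega\le n,\qquad r\le\delta\le h^{-8},\qquad\delta^2/\log^2n\ge n^{-\varepsilon}\rho_n(\bar\alpha).\tag{5}$$
The function $\omega\mapsto\omega^{\beta-2}Q_{\bar\alpha}(\omega)$ is increasing, so (4) gives
$$h^6\delta\sqrt n\le Q_{\bar\alpha}(\omega)\le2\,\omega^{s+3/2}.\tag{6}$$

For part (c) we allow ties among the covariates. In a *blocked design*, the observations are split into fixed blocks of size at most $\log n$. Covariates are equal within a block, and independent with law $U$ across blocks. The uniform design is the case of singleton blocks. Lemmas 2, 3 and 5 hold uniformly over blocked designs.

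Let $z=n^{-1}\sum_i\epsilon_ix_i$ and $\bar\epsilon=n^{-1}\sum_i\epsilon_i$. The first lemma compares a node with a linear function, losing almost nothing in the constant.

**Lemma 1.** *Fix $x_1,\dots,x_n\in[-1,1]^p$ and a symmetric subset $\mathcal T$ of the unit $\ell_1$ ball. Let*
$$G(\mathcal T)=\sup_{w\in\mathcal T,\ R>0,\ b\in\mathbb R}\ R^{-1}\big|\langle\epsilon,\psi(Rw^\top x+b)-\psi(b)\rangle_n\big|.$$
*For $0<\iota\le1$ and an absolute constant $C$,*
$$\mathbb E\,G(\mathcal T)\le\sqrt{1+\iota}\ \mathbb E\sup_{w\in\mathcal T}z^\top w+C/\sqrt{\iota n}.$$

*Proof.* Since $\psi$ is odd and $\mathcal T$ is symmetric, we may drop the absolute value. On $[-1,1]$, let $H(u)=\{\psi(Ru+b)-\psi(b)\}/R$. Then $H(0)=0$, $0\le H'\le1$ and $\int|H''|\le2$. Any two such functions satisfy
$$|H(u)-\tilde H(\tilde u)|^2\le(1+\iota)|u-\tilde u|^2+(1+1/\iota)\|H'-\tilde H'\|_{L^2[-1,1]}^2.$$
So the increments of $\langle\epsilon,H(w^\top x)\rangle_n$ are dominated by those of
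$$\sqrt{1+\iota}\ z^\top w+\sqrt{(1+1/\iota)/n}\int_{-1}^1H'\,dB,$$
where $B$ is an independent Brownian motion. Integration by parts gives $|\int H'\,dB|\le4\sup_{[-1,1]}|B|$. Now apply the Sudakov–Fernique inequality. ∎

Suppose $\mathcal T$ is the unit ball of a norm $\|\cdot\|\ge\|\cdot\|_1$. Every network can be written as $f=f(0)+\sum_ka_k\{\psi(w_k^\top x+b_k)-\psi(b_k)\}$, and $|f(0)|\le\|f\|_n+V(f)$. Therefore
$$|\langle\epsilon,f\rangle_n|\le\big(G(\mathcal T)+|\bar\epsilon|\big)\sum_k|a_k|\,\|w_k\|+|\bar\epsilon|\,\|f\|_n.\tag{7}$$
Also, $G(\mathcal T)$ is $n^{-1/2}$-Lipschitz in $\epsilon$. Taking the $\ell_1$ ball and $\iota=1$, we find an absolute constant $C_1$ such that w.h.p.
$$|\langle\epsilon,f\rangle_n|\le C_1r\,\big(V(f)+\|f\|_n\big)\quad\text{for all networks }f.\tag{8}$$
We set $C_0=4C_1$.

To cover every $\lambda$, we need the exact constant in a local version of (8). For $0<\gamma<1$, define
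$$\zeta_\gamma=\sqrt{\frac{2(\kappa-\gamma)\log n}{3n}}.$$
This is roughly the level exceeded by $n^\gamma$ of the coordinates of $z$.

**Lemma 2.** *Fix $\gamma\in(0,1)$. W.h.p., every network with $\|f\|_n\le2\delta$ satisfies*
$$\langle\epsilon,f\rangle_n\le(1+o(1))\,\zeta_\gamma\,\|a\|_2\,\Omega_1(W)+2\delta\,n^{(\gamma-1)/2}\log^2n.$$

*Proof.* By Hoeffding's inequality, w.h.p. $\max_jn^{-1}\sum_ix_{ij}^2\le1/3+o(1)$. Condition on such a design. Each $z_j$ is then Gaussian with variance at most $\sigma^2=(1+o(1))/(3n)$.

Let $d=n^\gamma$ and $d'=\lceil d\log^2n\rceil$. By Condition 1, $dd'\le p$. For a set $J$ of $d'$ features, define the norm
$$\|w\|_J=\|w\|_1+\sqrt d\,\|w_{J^c}\|_2,$$
and let $\mathcal T_J$ be its unit ball. Put $t=\sigma\sqrt{2\log(p/d)}$ and $u_j=(|z_j|-t)_+$, so that $\mathbb Eu_j^2\le2\sigma^2d/p$. For $w\in\mathcal T_J$,
$$z^\top w\le t+\|u_J\|_2+\|u\|_2/\sqrt d.$$
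Hence $\mathbb E\sup_{\mathcal T_J}z^\top w\le t+3\sigma=(1+o(1))\zeta_\gamma$.

Apply Lemma 1 with $\iota=(\log n)^{-1/2}$, and then Gaussian concentration. There is a number $\zeta'=(1+o(1))\zeta_\gamma$, not depending on $J$, such that with probability at least $1/2$ both $G(\mathcal T_J)+|\bar\epsilon|\le\zeta'$ and $|\bar\epsilon|\le2/\sqrt n$. By (7), the variable
$$F_J=\sup_{\|f\|_n\le2\delta}\Big\{\langle\epsilon,f\rangle_n-\zeta'\sum_k|a_k|\,\|w_k\|_J\Big\}$$
has a median of at most $4\delta/\sqrt n$. It is $(2\delta/\sqrt n)$-Lipschitz in $\epsilon$. Concentration and a union bound over at most $p^{d'}$ sets give, w.h.p.,
$$\max_JF_J\le\frac{2\delta}{\sqrt n}\big(2+2\sqrt{d'\log p}\big)\le2\delta\,n^{(\gamma-1)/2}\log^2n.$$

Given a network, let $J$ index the $d'$ columns of $W$ with the largest Euclidean norms. Then $\sum_{j\notin J}\|W_{\cdot j}\|_2^2\le\Omega_1(W)^2/d'$. By the Cauchy–Schwarz inequality,
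$$\sum_k|a_k|\,\|w_k\|_J\le(1+1/\log n)\,\|a\|_2\,\Omega_1(W).\qquad∎$$

A single node in its linear range attains the same constant.

**Lemma 3.** *Fix $\gamma\in(0,1)$. W.h.p. there is $v\in\mathbb R^p$ with $\max_i|v^\top x_i|\le1$ and $\|v\|_1\ge n^{\gamma/2}/(2\log n)$ such that*
$$R^{-1}\langle\epsilon,\psi(Rv^\top x)\rangle_n\ge(1-o(1))\,\zeta_\gamma\|v\|_1\quad\text{for all }0<R\le1/h.$$

*Proof.* Let $\tilde\epsilon$ be the vector of block sums of $\epsilon$. W.h.p. $\|\tilde\epsilon\|_2^2=(1+o(1))n$ and $\|\tilde\epsilon\|_\infty\le2\log n$. Condition on such an $\epsilon$.

The variables $\xi_j=\sqrt3\,nz_j/\|\tilde\epsilon\|_2$ are independent and identically distributed. Each has variance one and is a sum, over blocks, of independent centered terms bounded by $b_*=4\log n/\sqrt n$. For such sums, the theorem of Feller (1943) gives
$$\Pr(\xi_j>u)=\bar\Phi(u)\{1+O((1+u)^3b_*)\}\quad\text{uniformly for }0\le u\le b_*^{-1/3},$$
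where $\bar\Phi$ is the standard normal tail.

Let $d=n^\gamma$, and choose $t$ so that $p\bar\Phi(t)=d$. Then $t=(1+o(1))\sqrt{2(\kappa-\gamma)\log n}$. W.h.p. the set $I=\{j:\xi_j>t\}$ has between $d/2$ and $2d$ elements.

Consider $S_i=\sum_jx_{ij}1\{\xi_j>t\}$. Removing the block of $i$ from $\xi_j$ makes the indicator independent of $x_{ij}$. It changes the indicator only if $t-b_*<\xi_j\le t+b_*$, which has probability $O(t^3b_*d/p)$. Hence $|\mathbb ES_i|\le Ct^3b_*d\le\sqrt d$. The summands of $S_i$ are independent and bounded by one, with total variance at most $2d$. By Bernstein's inequality, $\max_i|S_i|\le\sqrt d\log n$ w.h.p.

Set $v=1_I/(\sqrt d\log n)$. It has the first two required properties, and
$$\langle\epsilon,v^\top x\rangle_n=z^\top v\ge(1-o(1))\zeta_\gamma\|v\|_1.$$

It remains to bound the nonlinearity, and for this we condition on the design instead. W.h.p. $v$ belongs to the set
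$$\mathcal T'=\{w:\|w\|_1\le2\sqrt d/\log n,\ \max_i|w^\top x_i|\le1\},$$
which does not depend on $\epsilon$. For $|u|\le1$ and $R\le1/h$, we have $\psi(Ru)/R-u=\sum_{l\ge1}c_lR^{2l}u^{2l+1}$ with bounded coefficients $c_l$. The Sudakov–Fernique inequality gives
$$\mathbb E\sup_{w\in\mathcal T'}|\langle\epsilon,(w^\top x)^{2l+1}\rangle_n|\le C(2l+1)\,r\sqrt d/\log n.$$
Sum over $l$ and apply Markov's inequality. W.h.p., replacing $w^\top x$ by $\psi(Rw^\top x)/R$ changes the inner product with $\epsilon$ by at most $h^{-1}r\sqrt d/\log n$, for all $w\in\mathcal T'$ and $R\le1/h$. This is $o(\zeta_\gamma\|v\|_1)$. ∎

Call a network *cheap* if it has both of the following properties:

1. $V_1(f)\le\delta\sqrt n/h$.
2. After at most $M/h$ nodes are removed, the remaining network has $V_\omega\le\delta\,\omega^{(s+1)/2}/h$.

A network with $\|a\|_2\le K$ is cheap if, for some $\alpha\le\bar\alpha$,
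$$K\,\Omega_\alpha(W)\le h^3\delta^2\sqrt n.\tag{9}$$
Indeed, property 1 follows from $V_1\le V\le K\Omega_\alpha$ and (5). For property 2, remove the $\lfloor M/h\rfloor$ nodes with the largest $|a_k|$, or all nodes if there are fewer. The others have $|a_k|\le K\sqrt{h/M}$, so they form a network $f'$ with
$$V(f')\le\min\big(K\Omega_1,\ K\sqrt{h/M}\,\Omega_0\big).$$
Since $\Omega_1\le\Omega_\alpha$ and $(1-\bar\alpha)\Omega_0\le\Omega_\alpha$, it follows that
$$\big(1+(1-\bar\alpha)\sqrt M\big)V(f')\le2\sqrt h\,K\Omega_\alpha.$$
By (9) and (6), $V_\omega(f')\le V(f')/\omega\le2h^{-5/2}\delta\,\omega^{(s+1)/2}$, as required.

**Lemma 4.** *There is $g\in\mathcal H^\beta$ with $\|g\|_\infty\le\delta$ such that every cheap network satisfies $\|f-f^*\|_{L^1(U)}\ge c\delta$.*

*Proof.* Fixing the last $p-s$ inputs of a cheap network gives a cheap network on $\mathbb R^s$. By Fubini's theorem, it suffices to treat networks on $\mathbb R^s$.

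Let $\varphi\ne0$ be smooth, supported in $(0,1)^s$, bounded by one and orthogonal to affine functions. For $\chi\in\{\pm1\}^M$, put
$$g_\chi(x)=\delta\sum_{l\in\{0,\dots,\omega-1\}^s}\chi_l\,\varphi(\omega x-l).$$
All these functions lie in $\mathcal H^\beta$ if $c_0$ is small. Define $\Pi f\in\mathbb R^M$ by
$$(\Pi f)_l=\int f\big((l+y)/\omega\big)\varphi(y)\,dy\Big/\int\varphi^2,$$
and write $|\cdot|=M^{-1/2}\|\cdot\|_2$. Then $\Pi g_\chi=\delta\chi$, and
$$|\Pi f|\le C\|f\|_{L^2[0,1]^s},\qquad M^{-1}\|\Pi f\|_1\le C\|f\|_{L^1[0,1]^s}.$$
The coordinate $(\Pi f)_l$ vanishes when $f$ is affine on the cell $(l+[0,1]^s)/\omega$.

*One node.* For $w\ne0$, the hyperplane $w^\top x=t$ meets at most $C\omega^{s-1}$ cells. Hence
$$|\Pi1\{w^\top x>t\}|\le C\omega^{-1/2},\qquad|\Pi(w^\top x-t)_+|\le C\omega^{-3/2}\|w\|_1.$$
We have $1+\psi(u)=\int\psi'(t)1\{u>t\}\,dt=\int\psi''(t)(u-t)_+\,dt$, and both $\psi'$ and $\psi''$ are integrable. Therefore the *atoms*
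$$e_{w,b}=\frac{\Pi\,\psi(w^\top x+b)}{\min(1,\|w\|_1/\omega)}$$
satisfy $|e_{w,b}|\le C\omega^{-1/2}$.

The atoms have a $1/n$-net with at most $n^C$ elements. If $\|w\|_1\le n^{-2}$, a Taylor expansion on each cell gives $|e_{w,b}|\le1/n$. Otherwise the denominator lies in $[n^{-3},1]$ and can be discretized. The functions $\psi(w^\top x+b)$ form a bounded VC-subgraph class, so their $L^2$ covering numbers are polynomial in the inverse precision (van der Vaart and Wellner, 1996, Section 2.6).

*Counting.* Let $f$ be cheap. Then $\Pi f$ is a combination of atoms whose absolute coefficients sum to $V_\omega(f)\le V_1(f)\le\delta\sqrt n$. Outside the removed nodes, they sum to some $A\le\delta\,\omega^{(s+1)/2}/h$.

Replace this second part by $M'=\lceil M/h\rceil$ signed atoms, each with coefficient $A/M'$, sampled independently in proportion to the absolute coefficients. This is Maurey's argument (Pisier, 1981). The root mean squared error is at most
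$$CA\,\omega^{-1/2}/\sqrt{M'}\le C\delta/\sqrt h.$$
So $\Pi f$ is within $C\delta/\sqrt h$ of a combination of at most $2M'$ atoms with the same sum of absolute coefficients. Round the atoms to the net and the coefficients to multiples of $\delta/(nM)$. We obtain a fixed set of $\exp(CM'\log n)=e^{o(M)}$ vectors such that, for every cheap $f$, the vector $\Pi f$ is within $\delta/8$ of one of them in the norm $|\cdot|$.

If $M^{-1}\|y-\delta\chi\|_1\le\delta/4$, then $\chi$ agrees in sign with $y$ in at least $3M/4$ coordinates. For fixed $y$, Hoeffding's inequality shows that this happens for a fraction at most $e^{-M/8}$ of all $\chi$. Some $\chi$ therefore has $M^{-1}\|\Pi f-\delta\chi\|_1\ge\delta/8$ for every cheap $f$. Take $g=g_\chi$. ∎

From now on, $f^*$ is given by this $g$.

**Lemma 5.** *W.h.p., every fit with $\alpha\le\bar\alpha$ and $\mathcal E_n(\hat\eta)\le\delta^2$ is cheap.*

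*Proof.* Work on the event where $\|\epsilon\|_n\le5/4$, inequality (8) holds, and Lemmas 2 and 3 hold for the finitely many $\gamma\in(0,1)$ of the form $1-j\tau/2$ with $j$ an integer.

The fit $\hat f$ has $\|\hat f\|_n\le2\delta$. Over the feasible set, it maximizes the gain
$$\mathcal G(\eta)=2\langle\epsilon,f_\eta\rangle_n-\mathcal E_n(\eta)-\lambda\Omega_\alpha(W).$$
Call the maximum $\hat{\mathcal G}$. Comparison with the zero network and the Cauchy–Schwarz inequality give
$$-\delta^2\le\hat{\mathcal G}\le5\delta.$$

If $\|\hat a\|_1\le h^2\delta$, then $\hat f$ is cheap by (5). So assume $\|\hat a\|_1>h^2\delta$. Then $K\sqrt m>h^2\delta$, and hence $m\ge N$, where
$$N=\lceil(h^2\delta/K)^2\rceil.$$
Put $q=(1-\alpha)\sqrt N+\alpha$ and $\bar\lambda=\lambda q/(2K)$.

We first bound $\bar\lambda$ from below. Take $v$ from Lemma 3, and let $R=h\delta/(K\sqrt N)\le1/h$. Consider $N$ identical nodes with input weights $Rv$ and output weight $K/\sqrt N$, all other parameters being zero. This network is feasible for both (1) and (2). It computes $h\delta\,\psi(Rv^\top x)/R$, which is at most $h\delta$ in absolute value on the sample. Its penalty is $2\bar\lambda h\delta\|v\|_1$. Therefore
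$$\hat{\mathcal G}+4h^2\delta^2\ge2h\delta\|v\|_1\big\{(1-o(1))\zeta_\gamma-\bar\lambda\big\}.$$
Since $2\|v\|_1\ge n^{\gamma/2}/\log n$, we obtain the implication
$$\hat{\mathcal G}+4h^2\delta^2\le9\delta\,n^{(\gamma+\tau-1)/2}\log^2n\quad\Longrightarrow\quad\bar\lambda\ge(1-o(1))\zeta_\gamma.\tag{10}$$
The hypothesis of (10) holds for $\gamma=1-\tau$, because $\hat{\mathcal G}\le5\delta$ and $h^2\delta\le1$. In particular, $\bar\lambda\ge n^{-1/2}$.

We now distinguish two cases.

**Case 1: $q\le1+1/\log n$.** We raise the lower bound on $\bar\lambda$ in steps. Suppose the conclusion of (10) holds for some $\gamma\le1-\tau$ in the grid. Then $\lambda/(2K)\ge(1-o(1))\zeta_\gamma$. Apply Lemma 2 at $\gamma+\tau/2$. The gap $\zeta_\gamma-\zeta_{\gamma+\tau/2}$ is a fixed positive multiple of $\sqrt{\log n/n}$, so
$$\hat{\mathcal G}\le-\frac{K\Omega_\alpha(\hat W)}{\sqrt n}+4\delta\,n^{(\gamma+\tau/2-1)/2}\log^2n.\tag{11}$$

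If $n^\gamma\ge h^4n\delta^2$, then $\gamma\ge4\tau$ and $h^2\delta^2\le\delta n^{(\gamma-1)/2}$. In that event (11) gives the hypothesis of (10) at $\gamma-\tau/2$, and we repeat the argument there.

After at most $2/\tau$ steps we reach a $\gamma$ for which (11) holds and $n^\gamma<h^4n\delta^2$. Since $\hat{\mathcal G}\ge-\delta^2$,
$$K\Omega_\alpha(\hat W)\le\delta^2\sqrt n\,(1+4h^{9/4}\log^2n).$$
Thus (9) holds, and $\hat f$ is cheap.

**Case 2: $q>1+1/\log n$.** Here $N\ge2$, so $K\sqrt N\le2h^2\delta$. Also $(1-\alpha)\sqrt N\ge q-1\ge q/(2\log n)$. Put $a_*=K/(h\sqrt N)$. Using $\bar\lambda\ge n^{-1/2}$, we get
$$\frac{K^2}{a_*}\le2h^3\delta,\qquad\lambda(1-\alpha)\ge\frac{h\,a_*}{\sqrt n\log n}.\tag{12}$$

Call a node large if $|\hat a_k|>a_*$, and small otherwise. The large nodes have $\sum|\hat a_k|\le K^2/a_*\le2h^3\delta$. Let $\Lambda$ be the sum of $\|\hat w_k\|_1$ over the small nodes.

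Set $\hat b_0$ and all parameters of the small nodes to zero. This gives a feasible network $f'$ with $\|f'\|_\infty\le2h^3\delta$, and it lowers $\Omega_\alpha$ by at least $(1-\alpha)\Lambda$. The difference $\hat f-f'$ is a network with $V\le a_*\Lambda$. By the optimality of $\hat f$ and (8),
$$\lambda(1-\alpha)\Lambda\le2\langle\epsilon,\hat f-f'\rangle_n+\|f'-f^*\|_n^2\le2C_1r\,a_*\Lambda+10h^6\delta^2.$$
By (12), the first term on the right is at most half of the left side. Hence $a_*\Lambda\le h^6\delta^2\sqrt n$.

It follows that $V_1(\hat f)\le2h^3\delta+h^6\delta^2\sqrt n$, which gives property 1 by (5). Moreover, (12) and (6) give
$$K^2\Lambda\le2h^9\delta^3\sqrt n\le4h^3\delta^2\omega^{s+3/2}.$$
Using $\min(1,u)\le\sqrt u$ and the Cauchy–Schwarz inequality on the small nodes,
$$V_\omega(\hat f)\le2h^3\delta+K\sqrt{\Lambda/\omega}\le2h^3\delta+2h^{3/2}\omega^{-1/4}\,\delta\,\omega^{(s+1)/2}.$$
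As $\omega\ge h^{12}$, property 2 holds without removing any node. ∎

*Proof of Theorem 1.* (a) By Lemmas 4 and 5, w.h.p. every fit with $\alpha\le\bar\alpha$ has $\mathcal E_n>\delta^2$ or $\mathcal E\ge c^2\delta^2$. The claim follows from (5).

(b) On the event (8), comparison with the zero network gives
$$-\delta^2\le\mathcal G(\hat\eta)\le2C_1r\big(K\Omega_\alpha(\hat W)+\delta+\mathcal E_n^{1/2}\big)-\mathcal E_n-4C_1rK\Omega_\alpha(\hat W).$$
Since $r\le\delta$, this yields $K\Omega_\alpha(\hat W)\le C\delta^2/r$. So (9) holds, and Lemma 4 applies.

(c) Draw $2n$ independent points from $U$, and let $P^\circ$ be their empirical distribution. Take the covariate distribution to be $(1-n^{-2})P^\circ+n^{-2}U$, which has full support. Up to an event of probability $1/n$, the sample is drawn with replacement from the $2n$ points. W.h.p. no point is drawn more than $\log n$ times. Given the indices drawn, we then have a blocked design, and Lemma 5 applies.

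If $\mathcal E_n(\hat\eta)>\delta^2$, the points that were drawn already give $P^\circ(\hat f-f^*)^2\ge\delta^2/(2\log n)$.

Otherwise $\hat f$ is cheap. By Lemma 4, $|\hat f-f^*|$ has mean at least $c\delta$ under $U$. Its oscillation over the cube is at most $2V_1(\hat f)+2\delta\le4\delta\sqrt n/h$. At least $n$ points were not drawn, and they are uniform and independent of the data. By Chebyshev's inequality, the average of $|\hat f-f^*|$ over $n$ of them is at least $c\delta/2$ w.h.p.

In both cases $\mathcal E(\hat\eta)\ge\delta^2/\log^2n$. The failure probability, averaged over the $2n$ points, tends to zero. It therefore tends to zero for some deterministic choice of the points, and (5) completes the proof. ∎

### A.2 Proof of Theorem 2

We first construct an approximating network whose output norm and input penalty are controlled together.

**Lemma 6.** *Let $\nu\in\{1,2\}$ and $2\beta\le s+1+\nu$. Let $\omega\le n$ be a power of two. For every $g\in\mathcal H^\beta$ there is a network on the first $s$ inputs, with at most $C\omega^{s+\nu}$ nodes, such that*
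$$\mathcal E\le C\omega^{-2\beta}\log^4n,\qquad\|a\|_2\le C\omega^{1/2-\beta}\log n,\qquad\Omega_1(W)\le C\omega^{s/2+1}\log n.$$
*If $\nu=1$, then also $\Omega_0(W)\le C\omega^{s+1}\log n$.*

*Proof.* Multiply $g$ by a fixed smooth, compactly supported cutoff that equals one on $[-1,1]^s$. The Fourier transform of the product is bounded and satisfies the standard estimate $\int_{\|\xi\|_2>\mu}|\hat g|^2\le C\mu^{-2\beta}$.

For $\mu=1,2,4,\dots,\omega$, let $g_\mu$ be the part of $g$ with frequencies $\mu/2<\|\xi\|_2\le\mu$, except that $g_1$ takes the whole unit ball. Then
$$\|g_\mu\|_2\le C\mu^{-\beta},\qquad\Big\|g-\sum_\mu g_\mu\Big\|_2\le C\omega^{-\beta}.$$

*An integral representation.* Fourier inversion in polar coordinates gives $g_\mu(x)=\int_{S^{s-1}}G_v(v^\top x)\,dv$, where
$$G_v(u)=\frac1{2(2\pi)^s}\int_{-\mu}^{\mu}\hat g_\mu(\xi v)\,|\xi|^{s-1}e^{i\xi u}\,d\xi.$$
Let $\phi(u)=\psi(u+1)-\psi(u-1)$, which costs two nodes. Its Fourier transform is $2\pi\sin\xi/\sinh(\pi\xi/2)$, which is bounded away from zero on $[-1,1]$. Define the real function $\theta_\mu(v,\cdot)$ to have Fourier transform $\mu\,\hat G_v(\xi)/\hat\phi(\xi/\mu)$. Then
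$$g_\mu(x)=\int_{S^{s-1}}\int_{\mathbb R}\theta_\mu(v,t)\,\phi\big(\mu(v^\top x-t)\big)\,dt\,dv.$$
By Plancherel's theorem, $\|\theta_\mu\|_2^2\le C\mu^{s+1}\|g_\mu\|_2^2\le C\mu^{s+1-2\beta}$.

Restrict the integral to $|t|\le T=\sqrt s+(s+2)\log n$. Since $|\phi(u)|\le Ce^{-2|u|}$, this changes it by at most $C\omega^{-\beta}$ on the cube. The remaining mass $A_\mu=\iint_{|t|\le T}|\theta_\mu|$ satisfies $A_\mu^2\le CT\mu^{s+1-2\beta}$.

*Sampling.* Let $N_\mu=\lceil\omega^s(\omega/\mu)^\nu\rceil$. Partition $S^{s-1}\times[-T,T]$ into at most $2N_\mu$ sets of diameter at most $CTN_\mu^{-1/s}\le CT/\omega$, on each of which $\theta_\mu$ has one sign.

From a set of mass $A'>0$, draw $\lceil N_\mu A'/A_\mu\rceil$ independent points with density proportional to $|\theta_\mu|$. Divide the signed mass of the set equally among them. This gives an unbiased estimate of the restricted integral with at most $3N_\mu$ terms. Each coefficient is at most $A_\mu/N_\mu$ in absolute value, so the squared coefficients sum to at most
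$$A_\mu^2/N_\mu\le CT\mu^{s+1+\nu-2\beta}\omega^{-s-\nu}\le CT\omega^{1-2\beta}.$$

For unit $v$, the variable $v^\top x$ has a uniformly bounded density. So the map $(v,t)\mapsto\phi(\mu(v^\top x-t))$ is $C\sqrt\mu$-Lipschitz into $L^2(U)$. The mean squared sampling error is therefore at most
$$CT\omega^{1-2\beta}\cdot\mu\,(T/\omega)^2\le CT^3\omega^{-2\beta}.$$

Sample independently at the $O(\log n)$ scales, and fix an outcome with at most the average error. This gives the bounds on the width, on $\mathcal E$ and on $\|a\|_2$.

Nodes at scale $\mu$ have $\|w_k\|_2=\mu$. Hence $\Omega_1(W)^2\le C\sum_\mu N_\mu\mu^2\le C\omega^{s+2}\log n$. For $\nu=1$, we also have $\Omega_0(W)\le C\sum_\mu N_\mu\mu\le C\omega^{s+1}\log n$. ∎

*Proof of Theorem 2.* Take $\nu=1$ under the first hypothesis and $\nu=2$ under the second. Let $\omega$ be the power of two in $[\omega_n(\alpha),2\omega_n(\alpha))$, and let $\eta^\circ$ be the network of Lemma 6. Let $m_0$ and $K$ be that lemma's bounds on the width and on $\|a\|_2$. Put $\Delta=\rho_n(\alpha)\log^4n$.

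By (4),
$$rK\Omega_\alpha(W^\circ)\le Cr\,\omega^{-\beta}Q_\alpha(\omega)\log^2n\le C\Delta.$$
By Markov's inequality, $\mathcal E_n(\eta^\circ)=O_p(\Delta)$.

Now use $\mathcal L(\hat\eta)\le\mathcal L(\eta^\circ)$, and apply (8) to the network $\hat f-f_{\eta^\circ}$. With $\lambda=4C_1Kr$, this gives
$$\mathcal E_n(\hat\eta)+\tfrac12\lambda\Omega_\alpha(\hat W)\le\mathcal E_n(\eta^\circ)+\tfrac32\lambda\Omega_\alpha(W^\circ)+2C_1r\,\|\hat f-f_{\eta^\circ}\|_n.$$
It follows that $\mathcal E_n(\hat\eta)+rV(\hat f)=O_p(\Delta)$.

To pass to $\mathcal E$, we use Theorem 1 of Srebro, Sridharan and Tewari (2010), with squared loss and noiseless labels $f^*(x_i)$. It implies the following. Suppose that $f^*$ and all functions in a class are bounded by $B$, and that the class has worst-case Rademacher complexity $\mathcal R_n$. Then, with probability at least $1-1/n$, every member satisfies
$$\mathcal E\le C\big(\mathcal E_n+\mathcal R_n^2\log^3n+B^2\log n/n\big).$$

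For a large constant $A$, with probability as close to one as we wish, $\hat f$ lies in the class of networks with $V(f)\le A\Delta/r$ and $|f(0)|\le2+A\Delta/r$. For this class, $B\le2+2A\Delta/r$. Lemma 1 holds for arbitrary points of the cube, and Gaussian averages dominate Rademacher averages up to a constant. Hence $\mathcal R_n\le C(A\Delta+r)$.

Since $r^2\log^3n\le C\Delta$ and $\Delta\log^3n\to0$, both additional terms are $O(\Delta)$. Therefore $\mathcal E(\hat\eta)=O_p(\Delta)$. ∎
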